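\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{xspace}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\DST}{\textbf{DSteinerT}\xspace}
\newcommand{\BD}{\textbf{B-DRAT}\xspace}
\newcommand{\QD}{\textbf{Q-DRAT}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\LP}{\mathrm{LP}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ball}{Ball}

\title{Rounding the Flow Relaxations of Directed Steiner Tree Problems\\ with an $\tilde O(n^{1/3})$ Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a directed graph with $n$ nodes, a root, and nonnegative costs on its nodes or arcs. The \emph{directed Steiner tree} problem asks for a cheapest rooted out-tree reaching $k$ terminals. When nodes carry prizes, the \emph{budgeted} problem maximizes prize subject to a bound on cost, and the \emph{quota} problem minimizes cost subject to a bound on prize.

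D'Angelo and Delfaraz (2022) rounded the standard flow relaxations of these problems with a loss of $\tilde O(\sqrt n)$ for the first and $\tilde O(n^{2/3})$, with a constraint violation, for the other two. They later reached $\tilde O(\sqrt n)$ for the budgeted problem. They asked whether the flow relaxation of directed Steiner tree allows an exponent below $1/2$.

We give deterministic polynomial time roundings with exponent $1/3$. For directed Steiner tree, the integrality gap is $O(n^{1/3}\log^{2/3}(2k))$. For the budgeted problem, once nodes beyond the reach of the budget are deleted, we collect the fractional optimum up to a factor $O(n^{1/3}/\eps^{2/3})$, exceeding the budget by a factor of at most $1+\eps$, for any $\eps\in(0,1]$. For the quota problem, we meet the quota in full and pay $O(n^{1/3}\log^{2/3}n)$ times the sum of the fractional optimum and the largest distance from the root. Similar bounds hold for weighted coverage prizes.

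These are improvements in the guarantee against the linear program. Against the integral optimum, recursive greedy methods give smaller ratios, but they do not bound the gap of the flow relaxation.
\end{abstract}

\section{Introduction}

Rooted Steiner problems balance the cost of a network against the value of the nodes that it connects to a root. One may fix the nodes to be reached, the amount to be spent, or the value to be collected. All three versions share a natural linear relaxation, in which we buy fractional capacities and receive credit for a node according to the flow that the root can send to it.

In directed graphs, the quality of this relaxation is not well understood. For directed Steiner tree on $n$ nodes, its integrality gap is $\Omega(n^{0.0418})$ by a result of Li and Laekhanukit~\cite{LL22}. The best upper bound that we know of is $O(\sqrt n\log n)$, from the work of D'Angelo and Delfaraz~\cite{DD22,DD25}. The concluding section of~\cite{DD22} asks whether its roundings can be improved, and in particular whether the exponent for Steiner tree can be brought below $1/2$. We answer both questions positively with a single rounding theorem.

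\subsection{Directed Graphs and Additive Prizes}

We use the problem names of~\cite{DD22}. That paper places the costs on the nodes, and we also allow them on the arcs.

\paragraph{The budgeted problem (\BD).}
The goal is a rooted out-tree of largest prize among those of cost at most $B$. If the budget must be respected, the flow relaxation has an unbounded gap even in undirected graphs~\cite{BHL18}. Roundings therefore delete the nodes at distance more than $B$ from the root and allow cost $(1+\eps)B$. In this setting, \cite{DD22} loses a factor $O(n^{2/3}\log n/\eps^2)$ in prize, which was reduced to $O(\sqrt n\log^2 n/\eps^2)$ in~\cite{DD25}.

We lose $O(n^{1/3}/\eps^{2/3})$. This lowers the powers of both $n$ and $1/\eps$ and removes the logarithms.

\paragraph{The quota problem (\QD).}
The goal is a cheapest rooted out-tree of prize at least $Q$. The rounding of~\cite{DD22} collects $Q/2$. It pays $O(n^{2/3}\log n)$ times the sum of the fractional optimum and the largest distance from the root.

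We collect all of $Q$ and pay $O(n^{1/3}\log^{2/3}n)$ times the same quantity.

\paragraph{The directed Steiner tree problem (\DST).}
The goal is a cheapest rooted out-tree containing $k$ given terminals. Before the bounds in terms of $n$ mentioned above, Zosin and Khuller~\cite{ZK02} had shown a gap of $\Omega(\sqrt k)$, on graphs of size superpolynomial in $k$.

We prove that the gap is $O(n^{1/3}\log^{2/3}(2k))$. By a known duality~\cite{AC04}, this also bounds the advantage of network coding over routing for multicast in directed networks.

\subsection{Coverage Prizes}

A weighted coverage function assigns prizes to $k$ groups of nodes, and a tree earns the prize of every group that it meets. For the budgeted problem with such prizes, the rounding of~\cite{DD25} loses $O(\sqrt n\log^2 k/\eps^2)$. Our factor $O(n^{1/3}/\eps^{2/3})$ holds here for every $k$. Our other two results also extend to groups, with an additional term $O(\log k)$ in the factor. Coverage functions are a special case of the monotone submodular prizes that~\cite{DD22} studies in undirected graphs. We do not treat general submodular prizes.

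\subsection{Summary of the Results}

Table~\ref{tab} compares our bounds with the earlier ones. Every entry is a guarantee against the flow relaxation. We do not claim a better ratio against the integral optimum than the algorithms discussed in Section~\ref{sec:related}.

\begin{table}[ht]
\caption{Guarantees against the flow relaxation. A pair $(\beta,\alpha)$ means a loss of $\alpha$ with the constraint violated by a factor $\beta$. Budgeted bounds assume that all nodes are within distance $B$ of the root. Quota bounds are relative to the fractional optimum plus the largest distance from the root.}\label{tab}
\begin{center}
\renewcommand{\arraystretch}{1.4}
\small
\begin{tabular}{|c|c|c|}
\hline
Problem & Earlier bound & This paper\\\hline
\BD & $(1+\eps,\,O(\sqrt n\log^2 n/\eps^2))$ \cite{DD25} & $(1+\eps,\,O(n^{1/3}/\eps^{2/3}))$ (Thm.~\ref{th:budget})\\\hline
Budgeted, coverage & $(1+\eps,\,O(\sqrt n\log^2 k/\eps^2))$ \cite{DD25} & $(1+\eps,\,O(n^{1/3}/\eps^{2/3}))$ (Thm.~\ref{th:budget})\\\hline
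\QD & $(2,\,O(n^{2/3}\log n))$ \cite{DD22} & $(1,\,O(n^{1/3}\log^{2/3}n))$ (Thm.~\ref{th:quota})\\\hline
\DST & $O(\sqrt n\log n)$ \cite{DD22,DD25} & $O(n^{1/3}\log^{2/3}(2k))$ (Thm.~\ref{th:dst})\\\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Further Related Work}\label{sec:related}

The recursive greedy algorithm of Charikar et al.~\cite{CCC99} approximates \DST within $O(k^\delta)$ in polynomial time, for every fixed $\delta>0$. The method extends to polymatroid requirements~\cite{CZ05} and to budgeted submodular maximization with unit costs~\cite{CGK26}. Ghuge and Nagarajan~\cite{GN20} approximate the budgeted submodular problem within $O(\log n/\log\log n)$ in quasi-polynomial time. Belgi and Nutov~\cite{BN26} obtain ratio $O(j^2k^{1/j})$ for \DST in time $n^{j+O(1)}$. Hajiaghayi and Yun~\cite{HY26} rule out deterministic polynomial time algorithms with an effectively subpolynomial ratio, unless $\mathrm{FPT}=\mathrm{W}[1]$. Lifted relaxations attain a factor $O(k^\delta)$ as well~\cite{Rot11,HY26}. None of these upper bounds applies to the standard flow relaxation.

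That relaxation has gap $O(\log k)$ on quasi-bipartite graphs~\cite{FKS16} and polylogarithmic gap on planar graphs~\cite{CJK24}. For a different relaxation, that of directed multicut, Bodwin and Samborska~\cite{BS26} recently proved an upper bound of $n^{1/3+o(1)}$. Our proof does not use their result.

\section{Notation and problem statement}

Let $D=(V,A)$ be a directed graph on $n$ nodes, all reachable from a root $r$. Parallel arcs are allowed. A \emph{tree} is an out-tree of $D$, and it is \emph{rooted} if its root is $r$. Nonnegative costs $c$ are given either on the nodes or on the arcs, and $c(T)$ is the total cost of a subgraph $T$. We write $\dist(u,v)$ for the least cost of a path from $u$ to $v$. The graph is \emph{$B$-proper} if $\dist(r,v)\le B$ for all $v$. An undirected graph with node costs is handled by replacing each edge with two opposite arcs. All input numbers are rational.

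We are also given an explicit list $\cZ$ of $k\ge1$ nonempty subsets of $V$, called \emph{groups}, with prizes $p_Z\ge0$. A tree $T$ \emph{meets} $Z$ if $V(T)\cap Z\ne\emptyset$, and \emph{misses} it otherwise. Its prize $p(T)$ is the sum of $p_Z$ over the groups that it meets. We study three problems.
\begin{enumerate}
\item \emph{Budgeted}: given $B>0$, find a rooted tree maximizing $p(T)$ subject to $c(T)\le B$.
\item \emph{Quota}: given $Q>0$, find a rooted tree minimizing $c(T)$ subject to $p(T)\ge Q$.
\item \emph{Steiner}: find a rooted tree of minimum cost that meets all groups.
\end{enumerate}
When the groups are distinct singletons, these are \BD, \QD and \DST, and $k\le n$.

\paragraph{The flow relaxations.}
Let $\mathcal P_Z$ be the set of simple paths from $r$ to a node of $Z$. Let $e$ range over the nodes in the case of node costs, and over the arcs in the case of arc costs. Write $c(x)=\sum_e c_ex_e$. The common constraints are
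\begin{equation}\label{flow}\tag{Flow}
\begin{aligned}
\sum_{P\in\mathcal P_Z}f^Z_P&=y_Z\le 1, &&\forall Z\in\cZ,\\
\sum_{P\in\mathcal P_Z:\,e\in P}f^Z_P&\le x_e, &&\forall Z\in\cZ,\ \forall e,\\
x,\,y,\,f&\ge0.
\end{aligned}
\end{equation}
Subject to~\eqref{flow}, we define:
\begin{itemize}
\item $\LP_B$, the maximum of $\sum_Zp_Zy_Z$ when $c(x)\le B$;
\item $\LP_Q$, the minimum of $c(x)$ when $\sum_Zp_Zy_Z\ge Q$;
\item $\LP_S$, the minimum of $c(x)$ when $y_Z=1$ for all $Z$.
\end{itemize}
Optimal vectors $x,y$ can be computed in polynomial time by writing the flows with arc variables. For singleton groups and node costs, $\LP_S$ is the value of (LP-DST) in~\cite{DD22}. Every solution of the system (Const-DRAT) of that paper gives a solution of~\eqref{flow} with $y_{\{v\}}=x_v$. Our guarantees therefore also hold against the programs of~\cite{DD22}.

All proofs are written for arc costs. Appendix~\ref{apx:nodes} transfers the results to node costs. For arc capacities $x$ and a set $Z\subseteq V$, let $\lambda_x(Z)$ be the value of a maximum flow from $r$ to $Z$, with $\lambda_x(Z)=\infty$ if $r\in Z$. Thus~\eqref{flow} implies $y_Z\le\lambda_x(Z)$.

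\section{Results and Techniques}

Our main tool turns a capacity vector into a random tree that serves all sets of nodes at once.

\begin{restatable}{theorem}{thRound}\label{th:round}
Let $D$ have arc costs, let $x\ge0$ be arc capacities, and let $L,F>0$ satisfy $c(x)\le L$ and $\dist(r,v)\le F$ for all $v$. Let $g\ge2$ be the least power of two with $g^3L\ge nF$, and put
\[
\Gamma=10gL\le 20\max\{L,\ (nFL^2)^{1/3}\}.
\]
\begin{enumerate}
\item[(a)] There is a random rooted tree $T$ such that $\E[c(T)]\le\Gamma$ and, for every $Z\subseteq V$,
\[
\Pr[T\text{ misses }Z]\le \exp(-\lambda_x(Z)).
\]
\item[(b)] Given penalties $q_Z\ge0$ for $Z\in\cZ$, a deterministic polynomial time algorithm finds a rooted tree $T$ with
\[
c(T)+\sum_{Z\in\cZ:\ T\text{ misses }Z}q_Z\ \le\ \Gamma+\sum_{Z\in\cZ}q_Z\exp(-\lambda_x(Z)).
\]
\end{enumerate}
\end{restatable}

The next three theorems hold both for node costs and for arc costs, and their algorithms are deterministic. Put
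\[
\alpha(n,k)=n^{1/3}\log^{2/3}(2k)+\log(2k).
\]
When $k\le n$, this is $O(n^{1/3}\log^{2/3}(2k))$.

\begin{restatable}{theorem}{thDST}\label{th:dst}
A rooted tree that meets all groups and costs $O(\alpha(n,k))\cdot\LP_S$ can be found in polynomial time. In particular, the flow relaxation of \DST has integrality gap $O(n^{1/3}\log^{2/3}(2k))$.
\end{restatable}

\begin{restatable}{theorem}{thBudget}\label{th:budget}
If $D$ is $B$-proper and $\eps\in(0,1]$, one can find in polynomial time a rooted tree $T$ with
\[
c(T)\le(1+\eps)B\qquad\text{and}\qquad p(T)\ge\frac{\eps^{2/3}}{160\,n^{1/3}}\,\LP_B.
\]
\end{restatable}

\begin{restatable}{theorem}{thQuota}\label{th:quota}
Let $Q\le\sum_Zp_Z$ and $F=\max_v\dist(r,v)$. One can find in polynomial time a rooted tree $T$ with $p(T)\ge Q$ and $c(T)=O(\alpha(n,k))\cdot(\LP_Q+F)$.
\end{restatable}

We outline the proof of Theorem~\ref{th:round} for $L=F=1$, so that $g\approx n^{1/3}$. We ignore constant factors.

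We first choose about $g$ \emph{hubs} and join each to the root, at total cost $g$. Such a step also appears in~\cite{DD22} and in algorithms for directed Steiner forest~\cite{FKN12}. We sample a node $v$ in proportion to the fractional cost $w(v)$ of its incoming arcs. Let $\Delta(v)$ be the distance to $v$ from the nearest hub. The nodes closer to $v$ than that hub carry an expected fractional cost of only $1/g$. By the averaging argument of region growing~\cite{GVY96}, the nodes near $v$ are then separated from $r$ by a cut of capacity about $1/(g\Delta(v))$.

Next we follow each flow path backwards from its end, in steps of doubling length. We stop at a node $v$ as soon as the step length $s$ reaches $\Delta(v)/g$. We call the stopping nodes \emph{portals} and the nodes visited before stopping \emph{relays}.
\begin{itemize}
\item At most $w(v)/s$ units of flow stop at a portal $v$, and joining it to a hub costs $gs$. If each portal is used with probability at most $w(v)/s$, the portals cost $g$ in total.
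\item The step into a relay $v$ costs at most $\Delta(v)/g$. If each relay is used with probability at most the capacity of its cut, the relays cost $n/g^2$ in total.
\end{itemize}
The sum $g+n/g^2$ explains the exponent $1/3$.

It remains to choose portals and relays with these probabilities so that they form paths. The difficulty is that the flows of different groups may reach one relay from different portals. We give every node a share of each portal that can reach it, equal to a marginal value of the maximum flow function. By submodularity, the shares of a portal decrease along every path that leaves it. Comparing them with one random threshold per portal therefore selects whole paths.

The shares are those of Edmonds' greedy algorithm~\cite{Edm70}, and their monotonicity is familiar from cost sharing~\cite{MS01}. Shared thresholds are a standard rounding device, see~\cite{KT02}. Our use of submodularity was suggested by Petridis' proof of Pl\"unnecke's inequality~\cite{Pet12}.

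\section{From Fractional Capacities to a Tree}\label{sec:round}

This section proves Theorem~\ref{th:round}. The stated upper bound on $\Gamma$ holds because either $g=2$ or $(g/2)^3L<nF$. Write $g=2^h$ and $\lambda=\lambda_x$. Note that $h$ is polynomial in the input size.

\paragraph{Choosing the hubs.}
Let $w(u)$ be the sum of $c_ex_e$ over the arcs $e$ entering $u$, so that $\sum_uw(u)\le L$. The set $S$ of hubs contains $r$, and contains every other node $u$ independently with probability
\[
\pi_u=\min\{1,\ 2g\,w(u)/F\}.
\]
For $v\in V$ and $s\ge0$, define
\[
\Delta(v)=\min_{u\in S}\dist(u,v),\qquad
W(v)=\sum_{u:\ \dist(u,v)<\Delta(v)}w(u),\qquad
\Ball(v,s)=\{u:\dist(u,v)\le s\}.
\]
Since $r\in S$, we have $\Delta(v)\le\dist(r,v)\le F$. The part of our cost bound that depends on $S$ will be
\[
\Phi(S)=F\,|S\setminus\{r\}|+\frac4g\sum_{v\in V}W(v).
\]

\begin{lemma}\label{lm:hubs}
$\E[\Phi(S)]\le4gL$.
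\end{lemma}
\begin{proof}
The first term has expectation $F\sum_{u\neq r}\pi_u\le2gL$. Fix $v$, and list the nodes other than $r$ as $u_1,u_2,\dots$ by nondecreasing distance to $v$. The root never contributes to $W(v)$. The node $u_i$ contributes only if none of $u_1,\dots,u_i$ is a hub. This requires $\pi_{u_i}<1$, in which case $w(u_i)=\pi_{u_i}F/(2g)$. Hence
\[
\E[W(v)]\le\frac F{2g}\sum_i\pi_{u_i}\prod_{l<i}(1-\pi_{u_l})\le\frac F{2g},
\]
as the $i$th summand is the probability that $u_i$ is the first hub in the list. The second term of $\Phi(S)$ thus has expectation at most $2nF/g^2\le2gL$.
\end{proof}

\begin{lemma}\label{lm:ball}
For every choice of $S$, if $0\le R<\Delta(v)$, then $\lambda(\Ball(v,R))\le W(v)/(\Delta(v)-R)$.
\end{lemma}
\begin{proof}
For $s\in[R,\Delta(v))$, the set $\Ball(v,s)$ contains $\Ball(v,R)$ and does not contain $r$. The arcs entering it therefore have capacity at least $\lambda(\Ball(v,R))$. An arc $e=(u',u)$ enters it only if
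\[
\dist(u,v)\le s<\dist(u',v)\le\dist(u,v)+c_e.
\]
These values of $s$ have measure at most $c_e$, and there are none unless $\dist(u,v)<\Delta(v)$. Integrating over $s$ gives $(\Delta(v)-R)\,\lambda(\Ball(v,R))\le W(v)$.
\end{proof}

\paragraph{The layered graph.}
Fix any choice of $S$. Put
\[
s_j=2^jF/g^2\quad(1\le j\le h),\qquad R=2F/g.
\]
Then $s_h=F/g$ and $s_1+\dots+s_h\le R=gs_1$. Call a node $v$ \emph{near} if $\dist(r,v)\le s_1$. In particular, $r$ is near.

We build an acyclic graph $H$ with a \emph{copy} $(v,j)$ for each $v\in V\setminus\{r\}$ and $0\le j\le h$. A copy with $j\ge1$ is a \emph{portal} if $\Delta(v)\le2gs_j$, and a \emph{relay} otherwise. Copies with $j=0$ are neither. All copies with $j=h$ are portals, because $2gs_h=2F$. The graph $H$ has an arc from $(u,j+1)$ to $(v,j)$ exactly when $(v,j)$ is not a portal and $\dist(u,v)\le s_{j+1}$. Here $u=v$ is allowed.

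For a copy $b$, let $\Pi(b)$ be the set of portals from which $b$ is reachable in $H$. Portals have no incoming arcs, so $\Pi(b)=\{b\}$ if $b$ is a portal.

We measure sets of portals by flows in the original graph. Start from $D$ with capacities $x$. For each portal $a=(u,j)$, add a new node $a$ and an arc from $u$ to $a$ of capacity $w(u)/s_j$. For a set $Y$ of portals, let $\rho(Y)$ be the value of a maximum flow from $r$ to $Y$ in this network.

The function $\rho$ is monotone and satisfies $\rho(\emptyset)=0$. It is also submodular~\cite{Meg74}. Indeed, let $U_1\supseteq Y_1$ and $U_2\supseteq Y_2$ be the sink sides of minimum cuts for $Y_1$ and $Y_2$. Then $U_1\cup U_2$ and $U_1\cap U_2$ are sink sides of cuts for $Y_1\cup Y_2$ and $Y_1\cap Y_2$, and cut capacity is submodular.

\begin{lemma}\label{lm:upper}
If $b=(v,j)$ is a portal, then $\rho(\Pi(b))\le w(v)/s_j$. If it is a relay, then $\rho(\Pi(b))\le2W(v)/\Delta(v)$.
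\end{lemma}
\begin{proof}
The first bound is the capacity of the only arc of the network that enters $b$. If $b$ is a relay, then $\Delta(v)>2gs_j\ge2gs_1=2R$. Every $(u,i)\in\Pi(b)$ has $\dist(u,v)\le s_1+\dots+s_h\le R$. All flow to $\Pi(b)$ thus passes through $\Ball(v,R)$, and Lemma~\ref{lm:ball} gives
\[
\rho(\Pi(b))\le\lambda(\Ball(v,R))\le\frac{W(v)}{\Delta(v)-R}\le\frac{2W(v)}{\Delta(v)}.\qedhere
\]
\end{proof}

The next lemma shows that no flow is lost in passing from a set of nodes to its portals.

\begin{lemma}\label{lm:lower}
If $Z\subseteq V$ contains no near node, then $\rho\big(\bigcup_{v\in Z}\Pi(v,0)\big)\ge\lambda(Z)$.
\end{lemma}
\begin{proof}
Decompose a maximum flow from $r$ to $Z$ into simple paths $P$ with values $f_P$. For a node $u$ of $P$, let $c_P(u)$ be the cost of the part of $P$ from $u$ to its end. Let $\xi$ be uniform in $[0,1)$.

Fix $P$ and $\xi$. Let $v_0$ be the last node of $P$. For $1\le j\le h$, let $v_j$ be the first node of $P$ with $c_P(v_j)\le\xi s_j$. The node $v_j$ comes no later than $v_{j-1}$ on $P$, so
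\begin{equation}\label{eq:step}
\dist(v_j,v_{j-1})\le c_P(v_j)\le s_j.
\end{equation}
Let $i\ge1$ be the least index with $\Delta(v_i)\le2gs_i$. It exists because $i=h$ satisfies the inequality.

We check that $v_j\ne r$ for $1\le j\le i$. By~\eqref{eq:step}, it suffices to show $\dist(r,v_{j-1})>s_j$. For $j=1$ this holds because $v_0$ is not near. For $1<j\le i$, the minimality of $i$ gives
\[
\dist(r,v_{j-1})\ge\Delta(v_{j-1})>2gs_{j-1}\ge s_j.
\]
It follows that $(v_i,i),(v_{i-1},i-1),\dots,(v_0,0)$ is a path of $H$ that starts at a portal. Hence $(v_i,i)\in\Pi(v_0,0)$.

Now send $f_P$ units along $P$ from $r$ to $v_i$, and from there to the new node $(v_i,i)$. Do this for all $P$, and average over $\xi$. The result is a flow of value $\lambda(Z)$ into $\bigcup_{v\in Z}\Pi(v,0)$. It respects the capacities $x$, since only prefixes of the original paths are used.

It remains to check the arc into a portal $(u,j)$. Suppose that $P$ enters $u$ by the arc $e$. The event $v_j=u$ requires $c_P(u)\le\xi s_j<c_P(u)+c_e$, and so has probability at most $c_e/s_j$. The flow into $(u,j)$ is therefore at most
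\[
\sum_{e\text{ entering }u}\ \sum_{P\ni e}f_P\,\frac{c_e}{s_j}\ \le\ \sum_{e\text{ entering }u}\frac{x_ec_e}{s_j}\ =\ \frac{w(u)}{s_j}.\qedhere
\]
\end{proof}

\paragraph{Selecting the copies.}
Fix any linear order on the portals. For a set $Y$ of portals and $a\in Y$, let $Y_{<a}$ consist of the elements of $Y$ that precede $a$, and put
\[
m(a,Y)=\rho(Y_{<a}\cup\{a\})-\rho(Y_{<a})\ \ge\ 0.
\]
Telescoping and submodularity give, respectively,
\begin{equation}\label{eq:shares}
\sum_{a\in Y}m(a,Y)=\rho(Y),\qquad\qquad m(a,Y')\ge m(a,Y)\quad\text{whenever }a\in Y'\subseteq Y.
\end{equation}
Draw a threshold $\theta_a$ uniformly from $[0,1)$ for each portal $a$, independently. A copy $b$ is \emph{selected} if $\theta_a<m(a,\Pi(b))$ for some $a\in\Pi(b)$.

\begin{lemma}\label{lm:select}
The selected copies have the following properties.
\begin{enumerate}
\item[(i)] Every selected copy that is not a portal has a selected in-neighbor in $H$.
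\item[(ii)] A copy $b$ is selected with probability at most $\rho(\Pi(b))$.
\item[(iii)] For every set $N$ of copies, the probability that no copy in $N$ is selected is at most $\exp\big(-\rho(\bigcup_{b\in N}\Pi(b))\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $a\in\Pi(b)$ satisfy $\theta_a<m(a,\Pi(b))$, where $b$ is not a portal. Let $b'$ be the predecessor of $b$ on a path from $a$ to $b$ in $H$. Then $a\in\Pi(b')\subseteq\Pi(b)$. By~\eqref{eq:shares}, $\theta_a<m(a,\Pi(b'))$, so $b'$ is selected.

(ii) By a union bound, the probability is at most $\sum_{a\in\Pi(b)}m(a,\Pi(b))=\rho(\Pi(b))$.

(iii) Put $Y=\bigcup_{b\in N}\Pi(b)$, and suppose that $\theta_a<m(a,Y)$ for some $a\in Y$. Choose $b\in N$ with $a\in\Pi(b)$. Since $\Pi(b)\subseteq Y$, the copy $b$ is selected by~\eqref{eq:shares}. The probability that no copy in $N$ is selected is thus at most
\[
\prod_{a\in Y}\max\{0,\,1-m(a,Y)\}\le\exp\Big(-\sum_{a\in Y}m(a,Y)\Big)=\exp(-\rho(Y)).\qedhere
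\]
\end{proof}

We can now assemble the tree.

\begin{proof}[Proof of Theorem~\ref{th:round}]
We buy the following shortest paths of $D$:
\begin{enumerate}
\item a path from $r$ to every hub and to every near node;
\item for every selected portal $(v,j)$, a path to $v$ from its nearest hub;
\item for every selected relay $(v,j)$, and for every selected copy $(v,j)$ with $j=0$ and $v$ not near, a path from $u$ to $v$, where $(u,j+1)$ is a selected in-neighbor given by Lemma~\ref{lm:select}(i).
\end{enumerate}
By downward induction on $j$, these paths connect $r$ to $v$ whenever $(v,j)$ is selected. All nodes of their union are therefore reachable from $r$ within it. Let $T$ be a rooted tree spanning the union.

\emph{Cost.} Each node pays at most $s_1$, either as a near node or for its copy with $j=0$. Thus $c(T)\le C$, where
\[
C=F\,|S\setminus\{r\}|+ns_1+\sum_{\text{selected portals }(v,j)}\Delta(v)+\sum_{\text{selected relays }(v,j)}s_{j+1}.
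\]
We have $ns_1=2nF/g^2\le2gL$. Keep $S$ fixed and take expectations over the thresholds, using Lemmas~\ref{lm:upper} and~\ref{lm:select}(ii).

A portal $(v,j)$ has $\Delta(v)/s_j\le2g$, and this ratio halves when $j$ increases by one. The portal copies of $v$ therefore contribute at most
\[
\sum_{j:\ (v,j)\text{ portal}}\Delta(v)\frac{w(v)}{s_j}\le4g\,w(v).
\]
A relay $(v,j)$ has $s_{j+1}=2s_j<\Delta(v)/g$, so the values $s_{j+1}$ of the relay copies of $v$ sum to at most $2\Delta(v)/g$. These copies, if there are any, contribute at most
\[
\frac{2\Delta(v)}g\cdot\frac{2W(v)}{\Delta(v)}=\frac{4W(v)}g.
\]
Summing over $v$ gives
\begin{equation}\label{eq:cost}
\E[C\mid S]\le\Phi(S)+6gL.
\end{equation}

\emph{Missed sets.} Let $I_Z$ be the indicator of the event that $Z$ contains neither a near node nor a node $v$ with $(v,0)$ selected. If $T$ misses $Z$, then $I_Z=1$. If $Z$ contains a near node, then $I_Z=0$. Otherwise we apply Lemmas~\ref{lm:select}(iii) and~\ref{lm:lower}. In both cases,
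\begin{equation}\label{eq:miss}
\E[I_Z\mid S]\le\exp(-\lambda(Z)).
\end{equation}
Part (a) follows from \eqref{eq:cost}, \eqref{eq:miss} and Lemma~\ref{lm:hubs}.

\emph{Derandomization.} For part (b), we use the method of conditional expectations twice. A node $u$ contributes to $W(v)$ exactly when $\Ball(v,\dist(u,v))$ contains no hub. The probability of this event is an explicit product, also after some of the hub choices have been fixed. We can thus fix the choices one at a time and obtain a set $S$ with $\Phi(S)\le4gL$.

For this $S$, put $\Psi=C+\sum_{Z\in\cZ}q_ZI_Z$. This bounds the left side of the inequality in (b). By \eqref{eq:cost} and~\eqref{eq:miss}, its expectation is at most the right side. Moreover, $\Psi$ is an affine function of polynomially many indicators of events of the form ``no copy in $N$ is selected''. Such an event says that each threshold is at least a known number, so its conditional probability is again an explicit product.

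Each number $m(a,\Pi(b))$ is found with two maximum flow computations. Only the position of $\theta_a$ among these numbers matters. It therefore suffices to try for $\theta_a$ the value $0$ and those numbers $m(a,\Pi(b))$ that are below $1$. We fix the thresholds one at a time without increasing the conditional expectation of $\Psi$. This takes polynomial time and proves (b).
\end{proof}

\section{Directed Steiner Tree}\label{sec:dst}

To meet every group, we scale up the capacities and make the penalties too large to be paid.

\begin{lemma}\label{lm:all}
Let $M>0$ satisfy $c(x)\le M$ and $\dist(r,v)\le M$ for all $v$. Given at most $k$ groups, each with $\lambda_x(Z)\ge1/4$, one can find in polynomial time a rooted tree of cost $O(\alpha(n,k))\cdot M$ that meets all of them.
\end{lemma}
\begin{proof}
Let $\ell=\lceil\log_2(4k)\rceil$. Apply Theorem~\ref{th:round}(b) to the capacities $4\ell x$, with $L=4\ell M$, $F=M$, and penalty $2\Gamma$ for each given group. The cost of the resulting tree plus its penalties is at most
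\[
\Gamma+2\Gamma k\exp(-\ell)\le\tfrac32\Gamma.
\]
This is less than a single penalty, so no group is missed. Finally, $\Gamma=O(\ell+n^{1/3}\ell^{2/3})\cdot M$.
\end{proof}

\thDST*
\begin{proof}
Take an optimal fractional solution. Every group $Z$ satisfies $\sum_Pf_P^Z=1$ and $\sum_Pf^Z_Pc(P)\le c(x)=\LP_S$. If $\LP_S=0$, every group can be reached by a path of cost zero, and we are done.

Otherwise, by Markov's inequality, at least half of the flow of each group uses paths of cost at most $2\LP_S$. Delete all nodes at distance more than $2\LP_S$ from $r$, both from the graph and from the groups. These paths survive, and the distances from $r$ to the remaining nodes do not change. Now apply Lemma~\ref{lm:all} with $M=2\LP_S$.
\end{proof}

The usual duality between integrality gaps and fractional packings, see~\cite{AC04}, gives the following consequence.

\begin{corollary}\label{co:pack}
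Suppose that arc capacities $z$ admit a flow of value $\Lambda>0$ from $r$ to each of $k\ge1$ terminals in $V\setminus\{r\}$ separately. Then the rooted trees containing all terminals have a fractional packing within $z$ of total weight $\Omega\big(\Lambda/(n^{1/3}\log^{2/3}(2k))\big)$.
\end{corollary}
\begin{proof}
By linear programming duality, the largest packing has weight $\min c(z)$, where $c\ge0$ ranges over the arc costs under which every such tree costs at least $1$. For any such $c$, the capacities $z/\Lambda$ are feasible for the Steiner relaxation. Theorem~\ref{th:dst} gives $1\le O(\alpha(n,k))\,c(z)/\Lambda$.
\end{proof}

The optimal multicast rate with network coding is the largest such $\Lambda$~\cite{ACLY00}. Corollary~\ref{co:pack} thus bounds the coding advantage by $O(n^{1/3}\log^{2/3}(2k))$.

\section{Directed Budgeted and Quota Problems}

Both algorithms solve the relaxation, use Theorem~\ref{th:round} to find a tree with a good ratio of prize to cost, and keep one piece of that tree. We first describe this common part.

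\paragraph{Extracting a small tree of large prize.}
We use a standard splitting argument, in the spirit of the trimming procedure of~\cite{BHL18}. Its proof is in Appendix~\ref{apx:split}.

\begin{claim}\label{cl:split}
Let $T$ be a tree with arc costs and let $\tau>0$. One can find in polynomial time at most $1+2c(T)/\tau$ subtrees of $T$, each of cost less than $\tau$, that together contain all nodes of $T$.
\end{claim}

\begin{lemma}\label{lm:piece}
In the setting of Theorem~\ref{th:round}, suppose that we are given numbers $\sigma$ and $\tau$ with
\[
0<\sigma\le\sum_{Z\in\cZ}p_Z\big(1-\exp(-\lambda_x(Z))\big)\qquad\text{and}\qquad 0<\tau\le2\Gamma.
\]
One can find in polynomial time a tree $T'$, not necessarily rooted, with $c(T')<\tau$ and $p(T')\ge\tau\sigma/(4\Gamma)$.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{th:round}(b) with $q_Z=\mu p_Z$, where $\mu=2\Gamma/\sigma$. Subtracting both sides of its inequality from $\sum_Zq_Z$ gives $\mu\,p(T)-c(T)\ge\mu\sigma-\Gamma=\Gamma$. Equivalently,
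\[
p(T)\ge\frac\sigma2\Big(1+\frac{c(T)}\Gamma\Big).
\]
Claim~\ref{cl:split} covers the nodes of $T$ by at most
\[
1+\frac{2c(T)}\tau\le\frac{2\Gamma}\tau\Big(1+\frac{c(T)}\Gamma\Big)
\]
subtrees of cost less than $\tau$. Every group met by $T$ is met by one of them. The best subtree therefore has prize at least $\tau\sigma/(4\Gamma)$.
\end{proof}

In both applications we use the inequality $1-\exp(-t)\ge t/2$, valid for $t\in[0,1]$.

\paragraph{Algorithm for the quota problem.}
We meet all groups with large fractional value. For the other groups, scaling the capacities makes up for the prize lost in Lemma~\ref{lm:piece}.

\thQuota*
\begin{proof}
If $F=0$, a shortest path tree spans $V$ at no cost. Otherwise, let $x,y$ be an optimal fractional solution and put $M=\LP_Q+F>0$. Let $\cZ_1$ consist of the groups with $y_Z\ge1/4$, and let $\cZ_2$ consist of the rest. Lemma~\ref{lm:all} gives a rooted tree $T_1$ of cost $O(\alpha(n,k))\cdot M$ that meets all groups of $\cZ_1$.

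Put $Q_2=\sum_{Z\in\cZ_2}p_Zy_Z$. If $Q_2=0$, then $p(T_1)\ge Q$ and we return $T_1$. Otherwise, every $Z\in\cZ_2$ satisfies
\[
1-\exp(-\lambda_{4x}(Z))\ge1-\exp(-4y_Z)\ge2y_Z.
\]
Apply Lemma~\ref{lm:piece} to the groups $\cZ_2$ and the capacities $4x$, with $L=4M$, distance bound $F$, $\sigma=2Q_2$ and $\tau=2\Gamma$. We obtain a tree $T_2$ of cost less than $2\Gamma=O(n^{1/3}M)$ that earns at least $Q_2$ from $\cZ_2$.

Return a rooted tree spanning the union of $T_1$, $T_2$, and a shortest path from $r$ to the root of $T_2$. Its cost is $O(\alpha(n,k))\cdot M$, and its prize is at least
\[
\sum_{Z\in\cZ_1}p_Z+Q_2\ge\sum_{Z\in\cZ}p_Zy_Z\ge Q.\qedhere
\]
\end{proof}

The term $F$ cannot be dropped. Take a single arc of cost $1$ from $r$ to a node of prize $N\ge1$, with $Q=1$. Then $\LP_Q=1/N$, whereas the optimum is $1$.

This term does no harm in a comparison with an optimal tree $T^*$. For each of the at most $n$ distances from $r$, delete all farther nodes and, if the quota is still attainable, run the algorithm. For the distance $\max_{v\in V(T^*)}\dist(r,v)$, both $F$ and $\LP_Q$ are at most $c(T^*)$. The cheapest result is thus an $O(\alpha(n,k))$-approximation that meets the quota.

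\paragraph{Algorithm for the budgeted problem.}
Only one piece of the rounded tree will be joined to the root. During the rounding we may therefore pretend that all nodes are within distance $\eps B$ of $r$. This improves the dependence on $\eps$.

\thBudget*
\begin{proof}
We may assume $\LP_B>0$. Suppose first that $\eps n\le1$. Some node lies in groups of total prize at least $\sum_Zp_Z/n\ge\LP_B/n$. A shortest path to this node costs at most $B$. It has enough prize because $n\le n^{1/3}/\eps^{2/3}$.

Now suppose that $\eps n>1$, and let $x,y$ be an optimal fractional solution. Add an auxiliary arc of cost $\eps B$ and capacity $0$ from $r$ to every other node. Neither $c(x)$ nor $\lambda_x$ changes. In the enlarged graph, the hypotheses of Theorem~\ref{th:round} hold with $L=B$ and $F=\eps B$, and
\[
20B\le\Gamma\le20(\eps n)^{1/3}B.
\]
Since $1-\exp(-\lambda_x(Z))\ge y_Z/2$, we can apply Lemma~\ref{lm:piece} with $\sigma=\LP_B/2$ and $\tau=\eps B$. We get a tree $T'$ with $c(T')<\eps B$ and
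\[
p(T')\ge\frac{\eps B\cdot\LP_B}{8\Gamma}\ge\frac{\eps^{2/3}}{160\,n^{1/3}}\,\LP_B.
\]
As $c(T')<\eps B$, the tree $T'$ contains no auxiliary arc. As $D$ is $B$-proper, it has a path of cost at most $B$ from $r$ to the root of $T'$. Return a rooted tree spanning the union of this path and $T'$.
\end{proof}

\section{Conclusion}

We rounded the flow relaxations of the directed Steiner, budgeted and quota problems with exponent $1/3$ in the number of nodes. The main step was to select each node with probability at most the maximum flow into its portals, while keeping every selected node reachable from a selected portal.

Together with~\cite{LL22}, our result places the exponent of the integrality gap of \DST between $0.0418$ and $1/3$. We do not know whether $1/3$ is tight. It is also open whether our rounding extends to general monotone submodular prizes. Theorem~\ref{th:round} controls the probability of meeting each set of nodes, which is enough for coverage functions but does not directly control other submodular functions.

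\appendix

\section{From arc costs to node costs}\label{apx:nodes}

We show that Theorems~\ref{th:dst}, \ref{th:budget} and~\ref{th:quota} hold for node costs. Here the cost of a path includes both of its ends.

Replace each node $v$ by two nodes $v^-,v^+$ and an arc $(v^-,v^+)$ of cost $c(v)$. Replace each arc $(u,v)$ by an arc $(u^+,v^-)$ of cost zero. Take $r^-$ as the root, and replace each group $Z$ by $\{v^+:v\in Z\}$. We have $\dist(r^-,v^-)\le\dist(r^-,v^+)=\dist(r,v)$, so the largest distance from the root is unchanged.

Given a solution of~\eqref{flow} with node capacities $x$, put capacity $x_v$ on $(v^-,v^+)$ and capacity $1$ on all other arcs. Each flow has value at most $1$, so it lifts to the new graph. The cost and the vector $y$ are unchanged. The fractional optimum of the new instance is thus at least as good as that of the old one.

Conversely, let $T'$ be a rooted tree of the new graph with at least one arc, and let $X=\{v:v^+\in V(T')\}$. Then $r\in X$, and $T'$ contains $(v^-,v^+)$ for every $v\in X$. Every node of $X$ is reachable from $r$ in the subgraph induced by $X$. A rooted tree spanning that subgraph costs at most $c(T')$ and meets the same groups. If $T'$ has no arc, it meets no group. This can occur only in the budgeted problem, where we return the single node $r$, of cost at most $B$.

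The new graph has $2n$ nodes, which affects only the hidden constants in Theorems~\ref{th:dst} and~\ref{th:quota}. To keep the explicit constant of Theorem~\ref{th:budget}, handle the case $\eps n\le1$ directly in $D$, as in its proof. When $\eps n>1$, run the rest of that proof in the new graph. By concavity, $1-\exp(-t)\ge(1-\exp(-1))t\ge0.63\,t$ on $[0,1]$, so we may take $\sigma=0.63\,\LP_B$ instead of $\LP_B/2$. This gains a factor $1.26>2^{1/3}$, which makes up for the doubling of $n$.

\section{Proof of Claim~\ref{cl:split}}\label{apx:split}

A depth-first traversal of $T$ is a sequence of nodes in which each step crosses one arc, forwards or backwards. Each arc is crossed twice, so the steps cost $2c(T)$ in total.

Cut the sequence into consecutive blocks from left to right. Make each block as long as possible, subject to the steps inside it costing less than $\tau$ in total. A single node always qualifies. For every block except the last, its internal steps together with the step leaving it cost at least $\tau$. These sets of steps are disjoint, so there are at most $1+2c(T)/\tau$ blocks.

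The nodes of a block and the arcs crossed inside it form a weakly connected subgraph of $T$. Such a subgraph is an out-tree, and its cost is less than $\tau$. Every node of $T$ appears in some block. \qed

\end{document}
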